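# A SHORT CONVERGENCE PROOF FOR THE SIMPLEX METHOD ON COUNTABLY INFINITE LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of optimal value convergence for the simplex method of Ghate, Ryan, and Smith for countably infinite linear programs (CILPs). It uses one inequality, compactness, and the closed graph theorem. As they do, we assume bounded variables, continuous data on a weighted Hilbert space, nondegeneracy, uniformly positive supports, and a closed set of bases. In place of surjectivity of the constraint operator, we assume that every basic direction admits a positive step. No instance is lost in this exchange: the original assumptions contradict one another, so the original theorem is a vacuous special case of ours. An example shows that the positive step assumption cannot be omitted, and a class of infinite network flow problems satisfies all of our assumptions.

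**Key words.** countably infinite linear programs, simplex method, optimal value convergence

**AMS subject classifications.** 90C05, 90C49

## 1. Introduction

Planning over an unbounded horizon often leads to a linear program with countably many variables and constraints, called a *countably infinite linear program* (CILP). Much of the finite theory fails for such programs [1], and simplex methods were first developed for structured classes, among them Markov decision processes [5, 7] and network flows [9, 10].

Ghate, Ryan, and Smith [2] study a general method that always pivots on a most negative reduced cost. Their main result, Theorem 8.3, states that under eight assumptions (A1)–(A8), a run that does not terminate has values converging to the optimal value and a subsequence of iterates converging to an optimal solution.¹ Their proof treats bases as invertible operators. It transfers them to a common domain, proves convergence in operator norm along a subsequence, and passes to the limit in the inverses and then in the reduced costs. It also draws on the Schur test, Bauer's principle, and the characterization of extreme points in [4].

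We replace this machinery by a comparison with feasible points. From each iterate, take a step of one fixed length in any basic direction. The resulting *trial point* costs at least as much as the next iterate. By compactness, the same comparison holds at a limit of iterates, where it says that every reduced cost is nonnegative. The whole proof consists of three short lemmas and the argument for Theorem 4.1.

One assumption changes. We omit (A5), surjectivity of the constraint operator, and state explicitly a condition (M): every basic direction admits a positive step. Condition (M) is asserted in [2, Remark 5.7] and used in the proof there. Section 5 establishes two facts about this change.

- Assumptions (A3) and (A5) are incompatible. The original theorem therefore follows from ours with no added hypothesis, but for a vacuous reason.
- If the conflict is removed by deleting (A5), or by weakening (A3) to continuity of the constraint operator, the original theorem becomes false, because (M) can fail.

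Theorem 4.1 thus contains the original statement and also applies to actual problems.

The closest earlier work is [2] itself and its network predecessor [9]. From them we take the overall plan: bound the step lengths below, extract a convergent sequence of bases, and test the limit for optimality. The trial point comparison is in the spirit of Zangwill's convergence theorem for closed algorithmic maps [12]. In finite dimensions, Kitahara and Mizuno [6] also analyze this pivot rule through a lower bound on positive components. The shadow simplex method [3] takes a different route, through finite-dimensional projections.

More recently, Smith and Ryan [11] proved value convergence for a geometric simplex method in locally convex spaces under nine assumptions. Our Lemma 3.1 is a counterpart of their edge expansion [11, Theorem 3]. Their setting is broader, but they impose a compactness condition to make that expansion converge, and they bound edge lengths from above. We need neither assumption. They also report an error in [2] and propose a repair in their Appendix B. We have not examined that appendix or the proof of their convergence theorem, and we claim no priority for the observations of Section 5.

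Section 2 states the problem and the assumptions. Section 3 treats reduced costs and pivots, and Section 4 proves convergence. Section 5 returns to the original statement, and Section 6 gives examples.

¹ Labels and statement numbers for [2] follow the authors' revised manuscript.

## 2. Preliminaries

We consider the CILP

$$
f^*=\inf\{c^\top x:\ Ax=b,\ x\ge 0,\ x\in\mathbb R^{\mathbb N}\}, \tag{P}
$$

where $A=(a_{ij})$ is a doubly infinite matrix and $c^\top x=\sum_j c_jx_j$. Let $\mathcal F$ be the feasible region, $S(x)=\{j:x_j\ne0\}$ the **support** of $x$, and $e^k$ the $k$th unit vector. Fix $\delta,\beta\in(0,1)$ and define the Hilbert spaces

$$
H=\Big\{x:\ \|x\|^2=\sum_j\delta^{2j}x_j^2<\infty\Big\},\qquad Y=\Big\{y:\ \sum_i\beta^{2i}y_i^2<\infty\Big\}.
$$

The first five assumptions of [2] concern the data.

- **(A1)** $\mathcal F$ is nonempty.
- **(A2)** There are $u_j\ge0$ with $\sum_j\delta^ju_j<\infty$ such that $x_j\le u_j$ for all $x\in\mathcal F$ and all $j$.
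- **(A3)** There are $\alpha\in(0,\delta)$ and $\bar a<\infty$ with $|a_{ij}|\le\bar a\min\{\alpha^i,\alpha^j\}$ for all $i,j$.
- **(A4)** $\sum_j c_j^2/\delta^{2j}<\infty$.
- **(A5)** $A$ maps $H$ onto $Y$.

Our convergence proof uses neither (A5) nor $Y$. From (A3) it uses only the following consequence.

- **(A3′)** $\sum_j a_{ij}^2/\delta^{2j}<\infty$ for each $i$.

By the Cauchy–Schwarz inequality, (A3′) and (A4) make each row of $A$, and the objective, a continuous functional on $H$. In particular, $K=\{z\in H:Az=0\}$ is a closed subspace. So is $H_S=\{z\in H:S(z)\subseteq S\}$ for every $S\subseteq\mathbb N$.

An index set $S$ is a **basis** if $H_S\cap K=\{0\}$ and $H_S+K=H$. These are conditions (B1) and (B2) of [2]: the columns in $S$ are independent and have the same span as all the columns.² A feasible $x$ is a **basic feasible solution (bfs)** if $S(x)$ is contained in a basis. It is **nondegenerate** if $S(x)$ is itself a basis. The remaining assumptions of [2] are as follows.

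- **(A6)** Every bfs is nondegenerate.
- **(A7)** There is a $\sigma>0$ such that every nonzero component of every extreme point of $\mathcal F$ is at least $\sigma$.
- **(A8)** The family $\{S(x):x\text{ is a bfs}\}$ is closed. Here $S^m\to S$ means that, for each $j$, we have $j\in S^m\Leftrightarrow j\in S$ for all large $m$.

We call (A1), (A2), (A3′), (A4), and (A6)–(A8) the **standing assumptions**. They are in force in Lemma 2.1 and throughout Sections 3 and 4.

**Lemma 2.1** (Compactness). *$\mathcal F$ is a compact subset of $H$.*

*Proof.* By (A2), $\sum_j\delta^{2j}u_j^2<\infty$, so $\mathcal F\subseteq H$. Any sequence in $\mathcal F$ has a componentwise convergent subsequence, by the diagonal argument. This subsequence converges in $H$ by dominated convergence. Its limit is nonnegative, and it satisfies $Ax=b$ because the rows are continuous. ∎

² Coefficient sequences are taken in $H$, as they are in (A5) and in Appendix A of [2].

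## 3. Reduced costs and pivoting

Let $x$ be a bfs and $S=S(x)$, which is a basis by (A6). Let $P$ be the projection of $H$ onto $K$ along $H_S$. For $k\notin S$, the **basic direction** and **reduced cost** are

$$
d(x;k)=Pe^k,\qquad r(x;k)=c^\top d(x;k).
$$

Thus $d(x;k)$ is the unique $d\in K$ with $d_k=1$ and $d_j=0$ for all other $j\notin S$, in agreement with [2].

**Lemma 3.1** (Cost expansion). *For every bfs $x$ and every $y\in\mathcal F$,*

$$
c^\top y-c^\top x=\sum_{k\notin S(x)}y_k\,r(x;k).
$$

*In particular, $x$ is optimal if all its reduced costs are nonnegative.*

*Proof.* The closed graph theorem states that a linear map between Banach spaces with closed graph is continuous [8, Theorem 2.15]. If $z^n\to z$ and $Pz^n\to w$, then $w\in K$ and $z-w\in H_S$, so $w=Pz$. Hence $P$ is continuous.

Since $x\in H_S$ and $y-x\in K$, we have $Py=y-x$. Now apply the continuous functional $z\mapsto c^\top Pz$ to the norm convergent series $y=\sum_k y_ke^k$, noting that $Pe^k=0$ for $k\in S$. ∎

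Continuity also gives $r(x;k)\to0$ as $k\to\infty$, since $\|e^k\|=\delta^k$. So if some reduced cost at $x$ is negative, a most negative one exists.

Write $d=d(x;k)$. The point $x+td$ is feasible exactly when $0\le t\le\lambda(x;k)$, where

$$
\lambda(x;k)=\inf\{x_j/(-d_j):\ d_j<0\}.
$$

This **step length** is finite, because the $k$th component of $x+td$ is $t$, which (A2) bounds.

**Lemma 3.2** (Step lengths). *The point $x'=x+\lambda(x;k)\,d(x;k)$ is an extreme point of $\mathcal F$. Consequently, $\lambda(x;k)=0$ or $\lambda(x;k)\ge\sigma$.*

*Proof.* If $y\in\mathcal F$ vanishes outside $S\cup\{k\}$, then $y-x-y_kd\in H_S\cap K=\{0\}$. Hence $y=x+y_kd$ and $y_k\le\lambda(x;k)$.

Suppose $x'$ is a proper convex combination of two feasible points. By nonnegativity, both vanish outside $S\cup\{k\}$. Their $k$th components are at most $\lambda(x;k)$ and average to $x'_k=\lambda(x;k)$, so both points equal $x'$. The last claim is (A7) applied to $x'_k$. ∎

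We can now state the algorithm of [2].

**SIMPLEX METHOD.** Start from a bfs $x^1$. For $m=1,2,\dots$:

1. If $r(x^m;k)\ge0$ for all $k\notin S(x^m)$, stop.
2. Otherwise, choose $k_m\notin S(x^m)$ minimizing $r(x^m;k)$.
3. Set $x^{m+1}=x^m+\lambda(x^m;k_m)\,d(x^m;k_m)$.

The method **does not terminate** if it generates an infinite sequence of basic feasible solutions. Our replacement for (A5) says that pivots move:

- **(M)** $\lambda(x;k)>0$ for every bfs $x$ and every $k\notin S(x)$.

In finite dimensions, (M) is immediate from nondegeneracy.

## 4. Convergence to optimality

**Theorem 4.1** (Optimal value convergence). *Suppose the standing assumptions and (M) hold and the* SIMPLEX METHOD *does not terminate. Then $f^m=c^\top x^m$ decreases to $f^*$. Moreover, every subsequence of $(x^m)$ has a further subsequence that converges in $H$ to an optimal bfs.*

*Proof.* By (M) and Lemma 3.2, every step length is at least $\sigma$. So for each $m$ and each $k\notin S(x^m)$, the trial point

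$$
y^{m,k}=x^m+\sigma\,d(x^m;k)
$$

is feasible. Since $r(x^m;k_m)$ is negative and minimal, we have $f^{m+1}<f^m$ and

$$
c^\top y^{m,k}=f^m+\sigma\,r(x^m;k)\ \ge\ f^m+\lambda(x^m;k_m)\,r(x^m;k_m)=f^{m+1}. \tag{4.1}
$$

Given any subsequence of the iterates, use Lemma 2.1 to pass to a further one converging to some $x^*\in\mathcal F$. By monotonicity, the full sequence $f^m$ decreases to $c^\top x^*$. Hence, by (4.1), every trial point costs at least $c^\top x^*$. From now on, $m$ runs along the convergent subsequence.

For $m\ge2$, Lemma 3.2 and (A7) place every component of $x^m$ in $\{0\}\cup[\sigma,\infty)$. Therefore $S(x^m)\to S(x^*)$. By (A8) and (A6), $S(x^*)$ is a basis, so $x^*$ is a bfs.

Fix $k\notin S(x^*)$. For large $m$ we have $k\notin S(x^m)$, and the trial points $y^{m,k}$ have a cluster point $y\in\mathcal F$ by Lemma 2.1. This point has $y_k=\sigma$ and $y_j=0$ for every other $j\notin S(x^*)$, because each of these equations holds for $y^{m,k}$ once $m$ is large. Lemma 3.1 now gives

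$$
\sigma\,r(x^*;k)=c^\top y-c^\top x^*\ge0 .
$$

Since $k$ was arbitrary, $x^*$ is optimal by Lemma 3.1. Thus $f^m\to c^\top x^*=f^*$. ∎

*Remark* 4.2. Under the same hypotheses, the second conclusion implies that the distance from $x^m$ to the optimal set tends to zero, which is the conclusion of [2, Theorem 8.4].

## 5. The original assumptions

We now relate Theorem 4.1 to the statement in [2].

**Proposition 5.1** (Incompatibility). *No matrix satisfies both (A3) and (A5).*

*Proof.* Under (A3), for every $x\in H$ and every $i$,

$$
|(Ax)_i|\le\bar a\sum_j\alpha^j|x_j|\le\bar a\Big(\sum_j(\alpha/\delta)^{2j}\Big)^{1/2}\|x\|.
$$

So $Ax$ is a bounded sequence. But $Y$ contains the unbounded sequence $(1,2,3,\dots)$. ∎

The network example in [2, Section 9] does not contradict this. There, (A3) is checked after the rows are rescaled, while (A5) is checked for the unscaled rows.

**Corollary 5.2** (Theorem 8.3 of [2]). *Suppose (A1)–(A8) hold with $0<\beta<1$ and $0<\alpha<\delta<1$, and the* SIMPLEX METHOD *does not terminate. Then $f^m\to f^*$, and a subsequence of $(x^m)$ converges to an optimal solution.*

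*Proof.* Assumptions (A1)–(A8) imply the standing assumptions. By Proposition 5.1 they also imply (M), vacuously. Apply Theorem 4.1. ∎

One would prefer to derive (M) without using the conflict between (A3) and (A5). Remark 5.7 of [2] applies (A7) to the entering component, but this gives only the alternative in Lemma 3.2. The next example shows that a zero step can occur when either of the conflicting assumptions is kept without the other.

*Example* 5.3 (A stalled run). Minimize $-2x_1-x_2$ over $x\ge0$ subject to

$$
x_2+x_3=1,\qquad jx_1+x_j=1\quad(j\ge4).
$$

Feasibility forces $x_1=0$ and $x_j=1$ for $j\ge4$. So $\mathcal F$ is a segment whose endpoints are $0$–$1$ vectors, and $f^*=-1$. The space $K$ is spanned by

$$
g=e^1-\sum_{j\ge4}je^j\qquad\text{and}\qquad h=e^2-e^3 .
$$

Hence every basis omits exactly two indices, and the complements of $\{1,2\}$ and $\{1,3\}$ are bases. Only the endpoints of $\mathcal F$ have two zero components, and no feasible point has more. The endpoints are therefore the only basic feasible solutions, and both are nondegenerate. All standing assumptions hold, with $u_j=1$ and $\sigma=1$.

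Start at the endpoint $x$ with $x_2=0$. The basic directions are $g$ and $h$, with reduced costs $-2$ and $-1$. The method selects $g$, and $\lambda(x;1)=\inf_{j\ge4}1/j=0$. It remains at $x$ forever, with value $0>f^*$.

Take $\beta=\delta$. As written, $A$ is a shift by two places plus a bounded operator of rank two, so it is continuous from $H$ to $Y$. It satisfies (A5), since $Az=y$ is solved by $z=(0,0,y_1,y_2,\dots)$. If we instead multiply row $i$ by $\alpha^{i+2}/(i+2)$, for any $\alpha\in(0,\delta)$, then (A3) holds with $\bar a=1$. This rescaling does not change the run.

So (M) cannot be dropped from Theorem 4.1, and any proof of the original statement must use both (A3) and (A5).

The stall is caused by the unbounded direction $g$. Bounded directions guarantee (M), and they also guarantee that the method can always continue. A boundedness condition serves a similar purpose in [11, Assumption 3].

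**Proposition 5.4** (Bounded directions). *Suppose the standing assumptions hold, $x$ is a bfs, and $d=d(x;k)$ is a bounded sequence. Then $\lambda(x;k)>0$, and $x'=x+\lambda(x;k)\,d$ is a bfs.*

*Proof.* Let $S=S(x)$, $T=S\cup\{k\}$, and $L=\sup_j|d_j|$. The point $x$ is extreme, since it is the only feasible point vanishing outside $S$. So (A7) gives $\lambda(x;k)\ge\sigma/L>0$.

By Lemma 3.2, $x'$ is also extreme. If $S(x')=T$, then (A7) would make $x'+(\sigma/L)d$ feasible, contrary to the maximality of $\lambda(x;k)$. Hence $x'_j=0$ for some $j\in S$, and then $d_j\ne0$.

Put $S'=T\setminus\{j\}$. We have $H_T=H_{S'}\oplus\mathbb Rd$, $\;H_T\cap K=\mathbb Rd$, and $H_T+K=H$. It follows that $S'$ is a basis, and it contains $S(x')$. ∎

## 6. Examples

We verify the hypotheses of Theorem 4.1 for a class of pure supply networks of the kind studied in [9] and [2, Section 9].

The nodes are $1,2,\dots$. Each node is the tail of at least one and at most $D$ arcs, and every arc leads to a higher-numbered node. Parallel arcs are allowed. Number the arcs so that the tail $t(j)$ of arc $j$ is nondecreasing in $j$. Row $i$ requires outflow minus inflow at node $i$ to equal $b_i$, an integer with $1\le b_i\le\bar b$. The costs satisfy (A4).

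Each row has finitely many nonzero entries, which gives (A3′). Summing the first $t(j)$ rows yields $x_j\le\bar b\,t(j)\le\bar b\,j$ for feasible $x$, which gives (A2).

Call $S$ a *selection* if it contains exactly one arc out of each node. For any sequence $v$, the system $Aw=v$ has exactly one solution supported in $S$, found node by node. It is

$$
w_j=\sum_{i\in U_j}v_i\qquad(j\in S),
$$

where $U_j\subseteq\{1,\dots,t(j)\}$ is the set of nodes whose forward path in $S$ uses arc $j$. Taking $v=b$ gives a feasible flow with positive integer values on $S$, so (A1) holds.

Now take $v=Az$ with $z\in H$. Then $w_j$ is the net flow of $z$ out of $U_j$. It is a combination, with coefficients $0,\pm1$, of the $z_k$ with $t(k)\le t(j)$. All such $k$ satisfy $k<j+D$, so

$$
\delta^j|w_j|\le\sum_{k<j+D}\delta^{j-k}\,\delta^k|z_k| .
$$

The right side is the convolution of a summable sequence with a square-summable one, so $w\in H$. Thus every selection is a basis. Taking $z=e^k$ with $k\notin S$ shows that its basic directions $e^k-w$ have entries $0,\pm1$.

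Let $x$ be any feasible flow. Each node has an outgoing arc carrying at least $1/D$, and choosing one at each node gives a selection $S\subseteq S(x)$.

- If $x$ is a bfs, then $S(x)=S$, because no basis properly contains another.
- If $x$ is an extreme point, then again $S(x)=S$. Otherwise, take $k\in S(x)\setminus S$ and the corresponding basic direction $d$ of $S$. Both $x\pm\varepsilon d$ would be feasible for $\varepsilon=\min\{x_k,1/D\}$.

This proves (A6), and (A7) with $\sigma=1$. A limit of selections is a selection because out-degrees are finite, which proves (A8). Proposition 5.4 gives (M) and shows that every pivot produces a bfs. Hence, from any selection, the method either stops at an optimal flow or converges in value.

The second case does occur. Join each node $i$ to $i+1$ by two arcs, of costs $0$ and $\theta^i$, where $0<\theta<\delta^2$. Start from the selection of all costly arcs. The optimal flow uses none of them, and each pivot exchanges only one arc, so the method does not terminate.

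## 7. Conclusion

Each assumption has a visible role in the proof. Bounded variables give compactness. Assumptions (A7) and (M) give one step length that is feasible in every basic direction, and (A7) also makes supports converge. Assumptions (A6) and (A8) make the limit a basic feasible solution. The pivot rule supplies inequality (4.1), which passes to the limit without any comparison between different bases as operators. Like [2], we do not address finite implementation of a pivot or rates of convergence.
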